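\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfI}{\boldsymbol{I}}
\newcommand{\A}{\mathcal{A}_q}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\capacity}{\mathcal{C}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}
\title{Sequence Reconstruction over Noisy Coloring Channels}
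\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coloring channel shows only those symbols of a sequence that lie in a prescribed subset of the alphabet. Without noise, several such channels determine every input exactly when their colorings cover all pairs of symbols. We study outputs that suffer insertions and deletions, for a fixed alphabet of size $q\ge4$ and a fixed family of colorings of size $2\le c<q$. We prove that the worst-case reconstruction error is bounded in terms of the number $k$ of errors per channel, independently of the input length, if and only if the colorings cover every set of \emph{four} symbols. The error is then polynomial in $k$ but never linear, and for $c\ge4$ the best exponent is asymptotic to $q^2/((c-2)(c-3))$ as $q/c\to\infty$. For i.i.d.\ inputs of length $n$ with full support, covering pairs suffices: with high probability the error is $O(k\log(2+n/k))$, even against an adversary. Finally, if symbols are deleted independently with probability $\delta$ and the least covered pair lies in $\lambda\ge1$ colorings, then the normalized Shannon capacity is $1-\Theta(\delta^\lambda)$.
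\end{abstract}

\section{Introduction}\label{sec:intro}
In trace reconstruction \cite{batu} and in Levenshtein's reconstruction problem \cite{levenshtein}, a sequence has to be recovered from several corrupted copies. Single-molecule protein identification leads to a problem in which each copy is also incomplete by design. In the method of \cite{ohayon}, three types of amino acids carry fluorescent labels, and a nanopore reports only the labeled residues. Bariffi, Wachter-Zeh and Yaakobi \cite{bwy} modeled such a measurement by a \textit{coloring channel}, which keeps the symbols in a fixed subset of the alphabet and drops the rest. They showed that a tuple of colorings, called a \textit{profile}, determines every input if and only if it is a $2$-covering design. This is also a form of the projection lemma for trace monoids \cite{coriperrin}.

The noiseless model has since been studied in depth. Yu and Schwartz \cite{yuschwartz} showed that the capacity depends only on the graph of covered pairs. The papers \cite{bcwy,ygs} express it through the independence polynomial of that graph and study profiles of maximum capacity. In these works every labeled symbol is read correctly. Labels can fail, however, and an error in one output changes how all its later symbols are interleaved with the other outputs. To our knowledge, the effect of such errors on reconstruction has not been analyzed.

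In this paper, we let each output suffer insertions and deletions, and we measure the reconstruction error in edit distance. Throughout, the alphabet size $q\ge4$ and the profile are fixed, and all colorings have the same size $c$, with $2\le c<q$. We obtain three results.

First, we determine when errors do not propagate. If some four symbols lie in no common coloring, then three deletions per channel can corrupt a constant fraction of an arbitrarily long input. This applies to every tricolor profile, even the one that uses all triples. If the profile is a $4$-covering design, then $k$ errors per channel cause an error of at most $k^{O(1)}$, whatever the input and its length. We bound the exponent on both sides by fractional covering numbers. It always exceeds one, and we find its smallest value asymptotically as $q/c\to\infty$.

Second, we show that the inputs responsible for this propagation are rare. For every $2$-covering design and with high probability, an i.i.d.\ input of length $n$ with full support can be recovered up to an error $O(k\log(2+n/k))$. The errors may be adversarial, and $k$ may be linear in $n$. For $6\le k\le n$ this order is optimal for every profile that is not a $4$-covering design.

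Third, we consider independent deletions of probability $\delta$. The Shannon capacity of a $2$-covering design is then $1-\Theta(\delta^\lambda)$, where $\lambda$ is the smallest number of colorings that contain a pair.

Recovery up to a small edit distance has been studied for corrupted shotgun reads \cite{gmr} and for random traces \cite{davies,chaseperes}, where every read sees the whole alphabet. The closest capacity results concern the binary deletion channel, whose loss has order $\delta\log(1/\delta)$ \cite{kms,km}, and repeated uses of that channel \cite{hm}. Note that the logarithmic factor is absent for coloring channels, already when $\lambda=1$.

\section{Problem Statements}\label{sec:problems}
Let $\A:=\{0,\ldots,q-1\}$ with $q\ge4$, and let $2\le c\le q-1$. Following \cite{bwy}, a \textit{$c$-coloring} is a $c$-subset of $\A$, and a \textit{profile} is a tuple $\bfI=(I_1,\ldots,I_t)$ of distinct $c$-colorings. For $S\subseteq\A$, the \textit{projection} $\bfx_S$ is the subsequence formed by the entries of $\bfx$ that lie in $S$. Without noise, channel $j$ outputs $\bfx_{I_j}$. A \textit{pair} is a $2$-subset of $\A$. The profile is an \textit{$r$-covering design} if every $r$-subset of $\A$ lies in some coloring. We will use that a sequence is determined by its projections onto all pairs \cite{coriperrin,bwy}. All constants, including those in $O$, $\Omega$ and $\Theta$, may depend on $q$, on $\bfI$ and on the symbol distribution of a random input, but on nothing else.

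An \textit{alignment} of two sequences is an order-preserving partial matching between equal entries. Its \textit{cost} is the total number of unmatched entries. The smallest cost $d(\bfx,\bfx')$ is the least number of insertions and deletions that turn $\bfx$ into $\bfx'$. Put
\begin{align*}
d_{\bfI}(\bfx,\bfx')&:=\max_j d(\bfx_{I_j},\bfx'_{I_j}),\\
\Delta_{\bfI}(n,k)&:=\max\{d(\bfx,\bfx') : d_{\bfI}(\bfx,\bfx')\le k\},
\end{align*}
where the last maximum is over $\bfx,\bfx'\in\A^n$.

Suppose that every output suffers at most $k$ insertions and deletions. Then any sequence of length $n$ that is consistent with the received outputs lies within distance $\Delta_{\bfI}(n,2k)$ of the input. Conversely, two inputs with $d_{\bfI}\le2k$ can produce the same outputs, so no algorithm guarantees an error below $\Delta_{\bfI}(n,2k)/2$. Moreover, a member of a database or code in $\A^n$ is always identified correctly if the minimum distance exceeds $\Delta_{\bfI}(n,2k)$. We call $\bfI$ \textit{stable} if $\sup_n\Delta_{\bfI}(n,k)<\infty$ for every $k$.

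\begin{example}\label{ex:four}
Let $\bfw=01231032$ and $\bfw'=01321023$. The powers $\bfw^m$ and $\bfw'^m$ have the same projections onto $\{0,1,2\}$ and onto $\{0,1,3\}$. Their projections onto $\{0,2,3\}$ are $(023032)^m$ and $(032023)^m$, which agree after three deletions in each. The same holds for $\{1,2,3\}$. On the other hand, the factor $012$ occurs $m$ times in $\bfw^m$ and never in $\bfw'^m$, and one insertion or deletion destroys at most one occurrence. Pad both sequences with zeros. If no coloring contains $\{0,1,2,3\}$, we get
\[
\Delta_{\bfI}(n,6)\ge\floor{n/8}.
\]
\end{example}

Thus a $2$-covering design need not be stable, which raises the first problem.

\begin{problem}\label{prob:stable}
Characterize the stable profiles, and determine how $\Delta_{\bfI}(n,k)$ grows with $k$.
\end{problem}

We treat Problem~\ref{prob:stable} in Section~\ref{sec:stable}. The sequences in Example~\ref{ex:four} are periodic, so one may hope for more on typical inputs. By a \textit{random sequence} we mean one whose entries are independent and equal to $a$ with a fixed probability $\mu_a>0$, for each $a\in\A$. We write $\mu_{\min}:=\min_a\mu_a$.

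\begin{problem}\label{prob:random}
How accurately can a random sequence be reconstructed if the errors are chosen by an adversary who knows the sequence?
\end{problem}

Finally, let every entry of every $\bfx_{I_j}$ be deleted independently with probability $\delta$, and let $\bfy$ be the tuple of the resulting outputs. With entropies in bits, define
\[
\capacity_\delta(\bfI):=\limsup_{n\to\infty}\ \max\ \frac{\HH(\bfx)-\HH(\bfx\mid\bfy)}{n\log_2q},
\]
where the maximum is over all distributions of $\bfx$ on $\A^n$. As for a single deletion channel \cite{dobrushin}, this is also the operational capacity. Indeed, revealing the output boundaries of input blocks of length $m$ makes the channel memoryless, and there are at most $(m+1)^t$ possible boundaries per block.

\begin{problem}\label{prob:capacity}
Given a $2$-covering design $\bfI$, find the order of the loss $1-\capacity_\delta(\bfI)$.
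\end{problem}

Problems~\ref{prob:random} and~\ref{prob:capacity} are the subject of Sections~\ref{sec:random} and~\ref{sec:capacity}.

\section{Channels Achieving Stable Reconstruction}\label{sec:stable}
In this section, we show that Example~\ref{ex:four} is the only obstruction to stability. Our bounds involve two covering parameters.

\begin{definition}
The \textit{fractional covering number} of a family of subsets of $\A$ is the least total weight of a nonnegative weighting of its members such that, for every pair, the members containing that pair have total weight at least $1$. Let $\bfI$ be a $4$-covering design.
\begin{enumerate}
\item For a pair $e$, let $\rho_e$ be the fractional covering number of the colorings that contain $e$. Put $\rho:=\max_e\rho_e$.
\item Call $B\subseteq\A$ a \textit{base} if $B\cup e$ lies in some coloring for every pair $e$. Let $\beta$ be the fractional covering number of the bases.
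\end{enumerate}
\end{definition}
Any two pairs lie in a common coloring, so both $\rho$ and $\beta$ lie between $1$ and $\binom q2$.

We represent a sequence $\bfx$ by the lattice path $\Gamma(\bfx)\subset\ZZ^{\A}$ whose points are the vectors of symbol counts of its prefixes. A subscript $S$ on a vector, or on a set of vectors, denotes restriction to the coordinates in $S$. Thus $\Gamma(\bfx)_S$ is the path of $\bfx_S$. The \textit{level} $\sigma(z)$ of a vector $z$ is the sum of its coordinates, and a path has at most one point of each level. An \textit{arc} is a set of consecutive points of a path. Its steps spell a factor of the sequence.

\begin{lemma}\label{lem:paths}
Let $\bfx$ and $\bfx'$ be sequences.
\begin{enumerate}
\item If $z_e\in\Gamma(\bfx')_e$ for every pair $e$, then $z\in\Gamma(\bfx')$.
\item If $d(\bfx,\bfx')\le k$, there are vectors $s(p)$, $p\in\Gamma(\bfx)$, such that $p+s(p)\in\Gamma(\bfx')$, $\|s(p)\|_1\le k$, and $s(p)$ changes at most $k$ times along $\Gamma(\bfx)$.
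\end{enumerate}
\end{lemma}
\begin{proof}
For each symbol $a$, the prefixes of $\bfx'$ that contain $a$ exactly $z_a$ times form an interval. These intervals intersect pairwise, so they have a common point. This proves 1).

For 2), fix an alignment of cost at most $k$. Send each prefix of $\bfx$ to the shortest prefix of $\bfx'$ with the same number of matched entries, and let $s(p)$ be the difference of their count vectors. Only unmatched entries contribute to $s(p)$. Since both prefixes only grow, each unmatched entry causes at most one change.
\end{proof}

By Lemma~\ref{lem:paths}, each channel proposes an offset between the paths of $\bfx$ and $\bfx'$, and these proposals may disagree. We will see that they can be glued directly unless all projections onto pairs are periodic. In the periodic case each pair imposes a congruence on a common offset. A system of congruences is solvable if any two of them are, and two pairs involve at most four symbols. We need three classical facts.
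\begin{itemize}
\item A sequence of length at least $m+m'$ with periods $m$ and $m'$ has period $\gcd(m,m')$ (Fine and Wilf \cite{finewilf}).
\item Finitely many progressions $\tau_i+\pi_i\ZZ\subset\QQ$, $\pi_i>0$, that intersect pairwise have a common point. Their intersection is then a progression with difference $\operatorname{lcm}_i\pi_i$. After clearing denominators, this is the general Chinese remainder theorem \cite{ore}.
\item Let $Z$ be a finite set of tuples indexed by a set $E$. If sets $E_i\subseteq E$ with weights $\omega_i\ge0$ cover each index with total weight at least $1$, then $|Z|\le\prod_i|Z_{E_i}|^{\omega_i}$ (Shearer's lemma \cite{shearer,friedgutkahn}).
\end{itemize}

\begin{proposition}\label{prop:local}
Let $\bfI$ be a $4$-covering design, let $k\ge1$ be an integer, and put $K:=k^{\max\{3,\min\{\rho^2,\beta\}\}}$. Let $X$ be an arc of $\Gamma(\bfx)$ and let $Y=\Gamma(\bfx')$. Suppose that for every $j$ there is $s^j\in\ZZ^{I_j}$ with
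\[
\|s^j\|_1\le k\quad\text{and}\quad X_{I_j}+s^j\subseteq Y_{I_j}.
\]
Then there is $s\in\ZZ^{\A}$ with $\|s\|_1=O(K)$ such that $p+s\in Y$ for all $p\in X$, except possibly the first and last $O(K)$ points.
\end{proposition}
\begin{proof}
We may assume that $X$ has at least $8qk^3$ steps. Let $F$ be the set of symbols that occur along $X$, and fix $a\in F$ that occurs at least $8k^3$ times. Let $E$ be the set of pairs that meet $F$. From now on we use only colorings that meet $F$.

\emph{Step 1: Comparing two channels.} Let $B\subseteq I_i\cap I_j$ and $z:=s^j_B-s^i_B$. We observe the following.
\begin{enumerate}
\item[(a)] If $p,p'\in X_B$ and $\sigma(p'-p)=\sigma(z)$, then $p'-p=z$. Indeed, $p+s^j_B$ and $p'+s^i_B$ are points of $Y_B$ of the same level. In particular, $\sigma(z)=0$ implies $z=0$.
\item[(b)] If $z_b=0$ for some $b\in B\cap F$, then $z=0$. Indeed, take a step of $X_B$ in direction $b$. Its two translates are steps of $Y_B$ in direction $b$ that start at the same $b$-coordinate, so they coincide.
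\end{enumerate}
Suppose that, for some $e\in E$, the vector $s^j_e$ is the same for all $I_j\supseteq e$. By (b), the offsets of these colorings agree wherever two of them are defined. They are therefore restrictions of one vector $s$ with $\|s\|_1\le qk$. Every pair lies in one of these colorings, so Lemma~\ref{lem:paths} gives $X+s\subseteq Y$, and we are done. Hence we may assume that every $e\in E$ has a difference $z=s^j_e-s^i_e$ with $0<\sigma(z)\le2k$.

\emph{Step 2: Periods.} For such a difference $z$, (a) shows that any $\sigma(z)$ consecutive steps of $X_e$ sum to $z$. So the sequence spelled by $X_e$ has period $\sigma(z)$. For $e=\{a,b\}$ with $b\in F$, this sequence has length at least $8k^3$ and contains $b$ in every period. Thus each symbol of $F$ occurs at least $4k$ times, and $X_e$ has at least $4k$ steps for every $e\in E$.

By the theorem of Fine and Wilf, the greatest common divisor of the levels of all differences on $e$ is also a period. Let $r^e\in\ZZ^e$ be the count vector of one such period. Then $r^e$ has support $e\cap F$, its level is at most $2k$, and
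\begin{equation}\label{eq:diff}
s^j_e-s^i_e\in\ZZ r^e\quad\text{whenever }e\subseteq I_i\cap I_j .
\end{equation}
Also, $X_e$ meets at most $2k$ classes modulo $\ZZ r^e$.

\emph{Step 3: A common direction.} Define $v\in\QQ^{\A}$ by $\sigma(v)=1$ and $v_u/v_a=r^{\{a,u\}}_u/r^{\{a,u\}}_a$ for $u\ne a$. Its support is $F$. We claim that for every $e\in E$ there is a rational $\pi_e>0$ with
\begin{equation}\label{eq:direction}
r^e=\pi_ev_e .
\end{equation}
This is clear if $a\in e$ or $e\not\subseteq F$. Otherwise let $B=e\cup\{a\}$. The arc $X_B$ has more than $(2k)^3$ points. Hence two of them have a difference $z\ne0$ with $z_f\in\ZZ r^f$ for all three pairs $f\subset B$. The two pairs through $a$ show that $z$ is a nonzero multiple of $v_B$, and the third pair then gives \eqref{eq:direction}.

Comparing $v_b$ with the largest coordinate of $v$ by means of \eqref{eq:direction}, we obtain
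\begin{equation}\label{eq:freq}
v_b\ge1/(2qk)\quad\text{for all }b\in F .
\end{equation}

\emph{Step 4: Congruences.} Put $\varphi_u:=s^j_u-s^j_av_u/v_a$, where $I_j$ is any coloring that contains $a$ and $u$. By \eqref{eq:diff} and \eqref{eq:direction}, this does not depend on $j$. We claim that for every $j$ there is $\tau_j\in\QQ$ with
\begin{equation}\label{eq:tau}
s^j=(\varphi+\tau_jv)_{I_j}.
\end{equation}
If $a\in I_j$, take $\tau_j=s^j_a/v_a$. Otherwise pick $b\in I_j\cap F$ and choose $\tau_j$ so that \eqref{eq:tau} holds in coordinate $b$. For a pair $e=\{b,u\}\subseteq I_j$, take a coloring $I_i\supseteq\{a,b,u\}$. Then
\[
s^j_e-\varphi_e=(s^j_e-s^i_e)+\tau_iv_e
\]
is a multiple of $v_e$. Coordinate $b$ shows that the multiplier is $\tau_j$, which proves \eqref{eq:tau}.

If $I_i$ and $I_j$ share a symbol of $F$, then $|\tau_i-\tau_j|\le4qk^2$ by \eqref{eq:freq}. Any two colorings are linked in this way through a third one, so $|\tau_i-\tau_j|\le8qk^2$ for all $i,j$.

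For $e\in E$, the progression $P_e:=\tau_j+\pi_e\ZZ$ is the same for all $I_j\supseteq e$, by \eqref{eq:diff}--\eqref{eq:tau}. For $e,f\in E$, a coloring $I_j\supseteq e\cup f$ gives $\tau_j\in P_e\cap P_f$. Therefore $P:=\bigcap_{e\in E}P_e$ is a nonempty progression with difference $\pi:=\operatorname{lcm}_{e\in E}\pi_e$.

\emph{Step 5: A small solution.} We show that there are $\tau\in P$ and an integer $T=O(K)$ with $|\tau-\tau_j|\le T$ for all $j$. If some $\tau_j$ lies in $P$, we take it. So assume that none does. It suffices to prove $\pi=O(K)$.

For $B\subseteq\A$, let $E(B)$ be the set of pairs of $E$ inside $B$. We consider only sets with $E(B)\ne\emptyset$, since other sets can be dropped from any cover of pairs of $E$. Put
\[
\pi_B:=\operatorname{lcm}_{e\in E(B)}\pi_e,\qquad m_B:=\pi_B\,\sigma(v_B).
\]
The vector $\pi_Bv_B$ is integral, and $m_{\A}=\pi$. If $B\subseteq I_i\cap I_j$, then $\tau_i-\tau_j\in\pi_B\ZZ$ and $|\tau_i-\tau_j|\,\sigma(v_B)\le2k$. Hence
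\begin{equation}\label{eq:overlap}
m_B\le2k\quad\text{if }B\subseteq I_i\cap I_j\text{ and }\tau_i\ne\tau_j .
\end{equation}

Next, let subsets $B_i\subseteq B$ with weights $\omega_i$ cover each pair of $E(B)$ with total weight at least $1$. We claim that
\begin{equation}\label{eq:shearer}
m_B\le q\prod\nolimits_i m_{B_i}^{\omega_i}.
\end{equation}
Consider the vectors $\floor{\theta v_B}$, rounded coordinatewise, for real $0\le\theta<\pi_B$. There are at least $\max_{b\in B}\pi_Bv_b\ge m_B/q$ of them. Map each such vector $z$ to the tuple $(z_e\bmod\ZZ r^e)_{e\in E(B)}$.

This map is injective. Indeed, let $z$ and $z'$ have the same image, and fix $b\in B\cap F$. The pairs through $b$ give $z-z'=\theta'v_B$ for some $\theta'$, and all pairs together give $\theta'\in\pi_B\ZZ$. Since $|z_b-z'_b|<\pi_Bv_b$, we get $\theta'=0$.

The entries of the tuple indexed by $E(B_i)$ depend only on $\floor{\theta v_{B_i}}$, and they have period $\pi_{B_i}$ in $\theta$. On $[0,\pi_{B_i})$ the vector $\floor{\theta v_{B_i}}$ is nondecreasing and has level less than $m_{B_i}$. So these entries take at most $m_{B_i}$ joint values, and Shearer's lemma gives \eqref{eq:shearer}.

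Now let $B$ be a base. If all colorings containing $B$ had the same $\tau_j$, this value would lie in every $P_e$, which we have excluded. Thus $m_B\le2k$ by \eqref{eq:overlap}, and $\pi\le q(2k)^\beta$ by \eqref{eq:shearer}.

For the second bound, fix $j$ and choose $e\in E$ with $\tau_j\notin P_e$. Every $I_i\supseteq e$ has $\tau_i\ne\tau_j$, and the corresponding sets $I_i\cap I_j$ cover the pairs in $I_j$ fractionally with total weight at most $\rho$. Hence $m_{I_j}\le q(2k)^\rho$ for all $j$. Covering all pairs by the colorings through one pair of $E$ now yields $\pi\le q\,(q(2k)^\rho)^\rho$. Together, the two bounds give $\pi=O(K)$.

\emph{Step 6: The common offset.} Put $s:=\varphi+\tau v$. For $e\in E$ and $I_j\supseteq e$ we have
\begin{equation}\label{eq:final}
s_e-s^j_e=(\tau-\tau_j)v_e\in\ZZ r^e .
\end{equation}
So $s$ is integral and $\|s\|_1\le qk+T$.

Let $R:=T+4qk^2$, and let $z$ be the sum of any $R$ consecutive steps of $X$. Some $b'\in F$ has $z_{b'}\ge Rv_{b'}$. For any other $b\in F$, the projection of these steps onto $f=\{b,b'\}$ contains at least $z_{b'}/r^f_{b'}-1$ disjoint full periods. By \eqref{eq:direction} and \eqref{eq:freq}, it follows that
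\[
z_b\ge Rv_b-2k\ge Tv_b\quad\text{for all }b\in F .
\]

Let $p\in X$ have at least $R$ steps of $X$ on each side. For $e\in E$, the periodic arc $X_e$ then extends at least $T\sigma(v_e)$ steps on each side of $p_e$. Hence it contains $p_e+(\tau-\tau_j)v_e$ for $I_j\supseteq e$, and \eqref{eq:final} gives $(p+s)_e\in Y_e$. For a pair $e\notin E$, take $I_j\supseteq e\cup\{a\}$. Then $s_e=\varphi_e=s^j_e$, so again $(p+s)_e\in Y_e$. Lemma~\ref{lem:paths} yields $p+s\in Y$.
\end{proof}

We can now characterize the stable profiles.

\begin{theorem}\label{thm:four}
A profile $\bfI$ is stable if and only if it is a $4$-covering design. If it is not, then $\Delta_{\bfI}(n,6)\ge\floor{n/8}$. If it is, then for all $n,k\ge1$,
\[
\Delta_{\bfI}(n,k)=O\big(k^{\min\{\rho^2,\beta\}+3}\big).
\]
\end{theorem}
\begin{proof}
The lower bound is Example~\ref{ex:four}, after renaming the symbols. Let $\bfI$ be a $4$-covering design and let $d_{\bfI}(\bfx,\bfx')\le k$. Apply part 2) of Lemma~\ref{lem:paths} in each channel. This splits $\Gamma(\bfx)$ into at most $tk+1$ arcs, each of which satisfies the hypothesis of Proposition~\ref{prop:local}.

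After removing $O(K)$ steps at both ends, each arc spells a factor of $\bfx$ that occurs in $\bfx'$, displaced by $|\sigma(s)|=O(K)$ positions. Remove a further $|\sigma(s)|$ steps at both ends. The copy in $\bfx'$ then lies within the range of positions of the original arc, so the copies are disjoint and in the correct order. They form an alignment of cost $O(kK)$. Finally, $kK\le k^{\min\{\rho^2,\beta\}+3}$ because $\rho,\beta\ge1$.
\end{proof}

The common offset in Proposition~\ref{prop:local} may be much larger than the offsets of the individual channels. The next result shows that this cannot be avoided. Its proof uses random sequences without large self-matchings, a notion from the theory of synchronization strings \cite{hs}.

\begin{theorem}\label{thm:lower}
Let $\bfI$ be a $4$-covering design. For all $n\ge1$ and $k\ge2$,
\[
\Delta_{\bfI}(n,k)=\Omega(\min\{n,k^\rho\}).
\]
\end{theorem}
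\begin{proof}
Changing one symbol shows that $\Delta_{\bfI}(n,k)\ge2$, so we may assume that $n$ and $k$ are large. Fix a pair $e$ with $\rho_e=\rho$. By linear programming duality, there are a set $G$ of pairs and weights $\omega_f>0$, $f\in G$, of total $\rho$, such that the pairs inside any $I_j\supseteq e$ have total weight at most $1$. Put $g:=|G|$, $w:=2g+7$,
\[
\kappa:=k/(2^{g+1}w),\qquad m:=\floor{\min\{n/w,\kappa^\rho\}}.
\]
Choose distinct odd primes $N_f\in[\kappa^{\omega_f},2\kappa^{\omega_f}]$. Choose independent uniformly random functions $\xi_f:\ZZ/N_f\ZZ\to\{0,1\}$, and write $\xi(i):=(\xi_f(i))_{f\in G}$.

A \textit{self-matching} of size $r$ consists of indices $i_1<\cdots<i_r$ and $i'_1<\cdots<i'_r$ in $[0,m)$ with $i_\nu\ne i'_\nu$ and $\xi(i_\nu)=\xi(i'_\nu)$ for all $\nu$. We claim that, for a small constant $0<\varepsilon\le1/4$, some choice of $\xi$ has no self-matching of size at least $(1-\varepsilon)m$.

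Let $\ell:=\ceil{12g\log_2m}$. Such a self-matching contains at least $m/(2\ell)$ disjoint groups of $\ell$ consecutive matches, and it skips at most $2\varepsilon m$ indices on the two sides together. So one group skips at most $4\varepsilon\ell$ indices within its two ranges. The number of possible groups of this kind is at most
\[
m^2\binom{\floor{(1+4\varepsilon)\ell}}{\ell}^2\le m^22^{\ell/(4g)}
\]
if $\varepsilon$ is small enough. Fix one of them. Since $0<|i_\nu-i'_\nu|<\prod_fN_f$, there is $f\in G$ such that $i_\nu\not\equiv i'_\nu\pmod{N_f}$ for at least $\ell/g$ of its matches. The indices $i_\nu$ of the group are distinct modulo $N_f$, because $2\ell\le N_f$ for large $k$. Hence these equations $\xi_f(i_\nu)=\xi_f(i'_\nu)$ form a loopless graph with at least $\ell/g$ non-isolated vertices. They all hold with probability at most $2^{-\ell/(2g)}$. As $m^22^{-\ell/(4g)}<1$, the claim follows. Fix such a $\xi$.

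Encode a bit on a pair by writing its two symbols in increasing or decreasing order. For a bit $\eta$ and $\zeta\in\{0,1\}^G$, let the block $W(\eta,\zeta)$ consist of the marker $10001$, then $\eta$ encoded on $e$, and then each $\zeta_f$ encoded on $f$. A block has length $w$, and in a concatenation of blocks the factor $000$ occurs only inside the markers. Let $\bfx$ and $\bfx'$ be the concatenations, over $0\le i<m$, of the blocks
\[
W(i\bmod2,\,\xi(i))\quad\text{and}\quad W((i+1)\bmod2,\,\xi(i)),
\]
respectively.

If $I_j\not\supseteq e$, then $\bfx_{I_j}=\bfx'_{I_j}$. If $I_j\supseteq e$, let $L_j\le2^g\kappa$ be the product of the primes $N_f$ with $f\subseteq I_j$. Since $L_j$ is odd, block $i$ of $\bfx'$ and block $i+L_j$ of $\bfx$ have the same projection onto $I_j$. Therefore $d_{\bfI}(\bfx,\bfx')\le2w\cdot2^g\kappa=k$.

Suppose that $d(\bfx,\bfx')\le\varepsilon m$. Then at least $(1-\varepsilon)m$ blocks of $\bfx$ appear intact and in order in $\bfx'$. By the markers, they appear as blocks of $\bfx'$. If block $i$ of $\bfx$ equals block $i'$ of $\bfx'$, then $\xi(i)=\xi(i')$, and $i\ne i'$ by parity. This contradicts the choice of $\xi$, so $d(\bfx,\bfx')>\varepsilon m$. Appending a common suffix brings the length to $n$ and changes no distance.
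\end{proof}

For a stable profile, define the exponent
\[
\gamma(\bfI):=\limsup_{k\to\infty}\frac{\log\sup_n\Delta_{\bfI}(n,k)}{\log k}.
\]
Theorems~\ref{thm:four} and~\ref{thm:lower} give $\rho\le\gamma(\bfI)\le\min\{\rho^2,\beta\}+3$. They have the following consequence for the design of profiles.

\begin{corollary}\label{cor:exponent}
Stable profiles of $c$-colorings exist if and only if $c\ge4$. For $4\le c<q$, their smallest exponent $\gamma_{\min}$ satisfies
\[
\frac{(q-2)(q-3)}{(c-2)(c-3)}\le\gamma_{\min}\le\frac{q(q-1)}{(c-2)(c-3)}+3 .
\]
In particular, $\gamma_{\min}>1$, and $\gamma_{\min}\sim q^2/((c-2)(c-3))$ as $q/c\to\infty$.
\end{corollary}
\begin{proof}
The first statement follows from Theorem~\ref{thm:four}. A coloring through $e$ contains $\binom{c-2}2$ of the $\binom{q-2}2$ pairs disjoint from $e$, so $\rho\ge\binom{q-2}2/\binom{c-2}2$. In the profile of all $c$-colorings, every $(c-2)$-set is a base. Equal weights on these sets give $\beta\le\binom q2/\binom{c-2}2$.
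\end{proof}

\section{Reconstruction of Random Sequences}\label{sec:random}
We now turn to Problem~\ref{prob:random}. In this section and the next, $\bfI$ is any $2$-covering design.

A \textit{joint alignment} of $\bfx$ and $\bfx'$ consists of an alignment of $\bfx_{I_j}$ and $\bfx'_{I_j}$ for every $j$. Its cost is the largest of the $t$ costs. An entry of $\bfx$ or $\bfx'$ is \textit{unanimous} if all channels that see it match it to the same entry of the other sequence. Any two entries are seen by a common channel, so the unanimous entries form an alignment of $\bfx$ and $\bfx'$.

The idea of the next lemma is the following. If two channels often disagree on the occurrences of a symbol $a$, then $\bfx'$ combines pieces taken from different gaps between the $a$'s of $\bfx$. This removes a correlation that random sequences have, so $\bfx$ and $\bfx'$ cannot both be typical.

\begin{lemma}\label{lem:unanimous}
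There is a constant $C_0$ with the following property. Let $\bfx$ be a random sequence of length $n$, and let $k\ge1$ and $h\ge C_0k\log(2+n/k)$ be integers. With probability at least $1-\exp(-\Omega(h))$, every joint alignment of cost at most $k$ between $\bfx$ and a sequence $\bfx'$ of any length has only $O(h)$ entries that are not unanimous.
\end{lemma}
\begin{proof}
The \textit{script} of a joint alignment lists, for every $j$, the unmatched steps of the paths of $\bfx_{I_j}$ and of $\bfx'_{I_j}$, each by its starting point and direction. Within one of these $2t$ lists, every coordinate of the starting points is nondecreasing and at most $n+k$. So the number of scripts is at most
\[
\Big((k+1)q^k\tbinom{n+2k}{k}^q\Big)^{2t}=\exp\big(O(k\log(2+n/k))\big).
\]
Fix a script. Given the script, the projections of $\bfx$ determine those of $\bfx'$, and conversely. Hence it defines an injective partial map $\bfx\mapsto\bfx'$, and it fixes the length of $\bfx'$. The count of each symbol changes by at most $k$. Writing $\mu(\bfx)$ for the product of the probabilities of the entries of $\bfx$, we have
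\begin{equation}\label{eq:measure}
\mu(\bfx)\le\mu_{\min}^{-qk}\,\mu(\bfx').
\end{equation}

Fix a symbol $a$. The $m$th \textit{gap} of a sequence is the factor strictly between its $m$th and $(m+1)$th occurrences of $a$. For each $I_j\ni a$, the script tells which occurrences of $a$ are unmatched. It therefore defines an increasing partial map $\psi_j$ on the positive integers such that channel $j$ matches the $m$th $a$ of $\bfx'$, if it exists, to the $\psi_j(m)$th $a$ of $\bfx$.

Call $m$ \textit{clean} if, in every channel $j$ with $a\in I_j$, no unmatched step of $\bfx'$ starts at $a$-coordinate $m-1$ or $m$, and no unmatched step of $\bfx$ starts at $a$-coordinate $\psi_j(m)$. This depends only on the script, and all but $2tk$ positive integers are clean. If $m$ is clean and $\bfx'$ has an $m$th gap, then $\bfx$ has a $\psi_j(m)$th gap, and these two gaps have the same projection onto $I_j$.

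Fix two distinct colorings $I_i,I_j$ that contain $a$, and choose $b\in I_i\setminus I_j$ and $b'\in I_j\setminus I_i$. Suppose that there are at least $h$ clean integers $m$ with $\psi_i(m)\ne\psi_j(m)$, and let $M$ consist of the first $h$. Call $\bfx$ \textit{bad} if it has a joint alignment with this script in which $\bfx'$ has an $m$th gap for all $m\in M$. Define two counts:
\begin{itemize}
\item $Z'(\bfx')$ is the number of $m\in M$ such that gap $m$ of $\bfx'$ contains neither $b$ nor $b'$;
\item $Z(\bfx)$ is the number of $m\in M$ such that gap $\psi_i(m)$ of $\bfx$ contains no $b$ and gap $\psi_j(m)$ of $\bfx$ contains no $b'$.
\end{itemize}
For bad $\bfx$ we have $Z(\bfx)=Z'(\bfx')$.

In an infinite random sequence the gaps are independent and identically distributed. There, $Z'$ has mean $\alpha'h$ and $Z$ has mean $\alpha h$, where
\[
\alpha'=\frac{\mu_a}{\mu_a+\mu_b+\mu_{b'}}>\frac{\mu_a^2}{(\mu_a+\mu_b)(\mu_a+\mu_{b'})}=\alpha .
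\]
Put $\eta:=(\alpha'-\alpha)/2$. Each count depends on at most $2h$ gaps, and one gap changes it by at most $2$. By the bounded differences inequality \cite{mcdiarmid}, each of the events $Z\ge(\alpha+\eta)h$ and $Z'\le(\alpha+\eta)h$ has probability at most $\exp(-\eta^2h/4)$.

If $\bfx$ is bad, then the first event holds for all extensions of $\bfx$, or the second holds for all extensions of $\bfx'$. By injectivity and \eqref{eq:measure}, the bad sequences have total probability at most $2\mu_{\min}^{-qk}\exp(-\eta^2h/4)$. For large $C_0$, the sum over all scripts and all $a,i,j$ is $\exp(-\Omega(h))$.

Outside this event, for each $a$ there are at most $2tk+t^2h+1$ occurrences of $a$ in $\bfx'$ that are not unanimous. The lengths of $\bfx$ and $\bfx'$ differ by at most $qk$, so the bound for $\bfx$ follows as well.
\end{proof}

\begin{theorem}\label{thm:random}
Let $\bfI$ be a $2$-covering design and let $\bfx$ be a random sequence of length $n$. With probability $1-O(1/n)$, the following statements hold.
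\begin{enumerate}
\item For all $k\ge1$ and all $\bfx'\in\A^n$ with $d_{\bfI}(\bfx,\bfx')\le k$,
\[
d(\bfx,\bfx')=O(k\log(2+n/k)).
\]
\item If $\bfI$ is not a $4$-covering design, then for every $6\le k\le n$ there is $\bfx'\in\A^n$ with $d_{\bfI}(\bfx,\bfx')\le k$ and
\[
d(\bfx,\bfx')=\Omega(k\log(2+n/k)).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For 1), it suffices to consider $k\le2n$. Apply Lemma~\ref{lem:unanimous} with $h=\ceil{Ck\log(2+n/k)}\ge C\log n$. For a large constant $C$, it fails with probability at most $n^{-2}$ for each $k$. Otherwise the unanimous entries form an alignment of cost $O(h)$.

For 2), assume that no coloring contains $\{0,1,2,3\}$. It suffices to treat $k\le\varepsilon n$ for a small constant $\varepsilon$, since the sequence found for $\floor{\varepsilon n}$ serves for all larger $k$. Put
\[
m:=\Big\lfloor\frac{\log(n/k)}{32\log(1/\mu_{\min})}\Big\rfloor\ge1,
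\]
and split $\bfx$ into blocks of length $8m$. Each block equals the sequence $\bfw^m$ of Example~\ref{ex:four} with probability at least $(k/n)^{1/4}$. For small $\varepsilon$, the expected number of such blocks is at least $2\sqrt{nk}$. By the Chernoff bound, there are at least $k$ of them, except with probability $\exp(-\Omega(\sqrt n))$. We take a union bound over $k$.

Replace $\floor{k/6}$ of these blocks by $\bfw'^m$ to obtain $\bfx'$. Then $d_{\bfI}(\bfx,\bfx')\le k$. The number of occurrences of $012$ drops by $m\floor{k/6}$, so $d(\bfx,\bfx')\ge m\floor{k/6}$.
\end{proof}

In particular, tricolor channels that cover all pairs tolerate a small fraction $\varepsilon$ of adversarial errors on a typical input. The relative reconstruction error is then $O(\varepsilon\log(1/\varepsilon))$.

\section{Capacities under Random Deletions}\label{sec:capacity}
In this section, we solve Problem~\ref{prob:capacity}. We first show that the channels regain synchronization quickly.

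A \textit{cut} of a joint alignment of $\bfu$ and $\bfu'$ is a pair of prefixes, one of each sequence, such that no channel matches an entry inside one prefix to an entry outside the other. The two empty prefixes and the two full sequences form the \textit{trivial} cuts. We call $\bfu$ \textit{$\varepsilon$-exceptional} if it has a joint alignment with some sequence that has cost at most $\varepsilon|\bfu|$ and only trivial cuts.

\begin{lemma}\label{lem:cut}
There is a constant $0<\varepsilon<1$ such that a random sequence of length $m$ is $\varepsilon$-exceptional with probability $O(\exp(-\Omega(m)))$.
\end{lemma}
\begin{proof}
We may assume that $m$ is large. For some constant $\alpha>0$, the sequence contains at least $\alpha m$ disjoint copies of the factor $01\cdots(q-1)$, except with exponentially small probability.

Choose a constant $\varepsilon'>0$ so small that, for $h=\ceil{\varepsilon'm}$, the bound $O(h)$ in Lemma~\ref{lem:unanimous} is at most $\alpha m/2$. Then choose $\varepsilon$ so small that the lemma applies with $k=\ceil{\varepsilon m}$. Assume that its conclusion holds, and consider a joint alignment of cost at most $\varepsilon m$.

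Call a copy intact if its entries are unanimous and are matched to consecutive entries. An entry of either sequence that is not unanimous spoils at most one copy, so at least two copies are intact. Take the prefixes that end with the first intact copy and with its image. In each channel, the last visible entries of these two prefixes are matched to each other. Hence the prefixes form a nontrivial cut.
\end{proof}

\begin{theorem}\label{thm:capacity}
Let $\bfI$ be a $2$-covering design with $c<q$, and let $\lambda\ge1$ be the smallest number of colorings that contain a pair. For $0<\delta<1$,
\[
1-O(\delta^\lambda)\le\capacity_\delta(\bfI)\le\tfrac12\log_q\big(q^2-2+2^{1-\delta^\lambda}\big).
\]
In particular, $\capacity_\delta(\bfI)=1-\Theta(\delta^\lambda)$. The lower bound is achieved by uniformly distributed inputs.
\end{theorem}
\begin{proof}
For the upper bound, let $\{a,b\}$ lie in exactly $\lambda$ colorings, and split the input into blocks of length two. If a block is $ab$ or $ba$, then with probability $\delta^\lambda$ its symbol $a$ is deleted in all these $\lambda$ channels. Given this event, the two blocks have the same output distribution. So $\bfy$ can be simulated from the output of the memoryless channel on $\A^2$ that replaces $ab$ and $ba$ by a common erasure symbol with probability $\delta^\lambda$ and is otherwise noiseless. This channel is the sum of a binary erasure channel and a noiseless channel with $q^2-2$ inputs. Its capacity is $\log_2(q^2-2+2^{1-\delta^\lambda})$ bits, which gives the upper bound.

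For the lower bound, let $\bfx$ be uniform on $\A^n$. We may assume that $\delta\le\delta_0:=4^{-4t/\varepsilon}$, where $\varepsilon$ is given by Lemma~\ref{lem:cut}. It suffices to prove
\begin{equation}\label{eq:equivocation}
\HH(\bfx\mid\bfy)=O(\delta^\lambda n+\log n).
\end{equation}
Describe the noise by an array $D$ of independent marks, one for each position and channel, each present with probability $\delta$. An entry is deleted in a channel if it is visible and marked there. Thus $D$ is independent of $\bfx$. Given $\bfy$, draw $(\bfx',D')$ independently from the conditional distribution of $(\bfx,D)$. The two pairs are exchangeable and produce the same output. Moreover, $\HH(\bfx\mid\bfy)=\HH(\bfx\mid\bfx',D')$.

Matching the entries that produce the same output entry gives a joint alignment of $\bfx$ and $\bfx'$. Choose uniformly at random a maximal chain of cuts, ordered by inclusion. It splits the two sequences into \textit{segments} $(\bfu,\bfu')$. The two factors of a segment produce the same outputs, and their joint alignment has only trivial cuts. The \textit{size} of the segment is $\max\{|\bfu|,|\bfu'|\}$. Let $N$ and $N'$ be the total numbers of deletions in $\bfu$ and in $\bfu'$, and call $\max\{N,N'\}$ its \textit{load}.

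\emph{Counting segments.} We claim that, for $\nu\in\{\lambda,\lambda+1\}$, the expected number of segments of size $\ell$ and load at least $\nu$ is
\begin{equation}\label{eq:segments}
O\big(n\delta^\nu\exp(-\Omega(\ell))\big).
\end{equation}
By exchangeability, it suffices to count those with $N\ge N'$. For these, $\bfu$ is nonempty, so the segment is determined by the position of $\bfx$ where $\bfu$ starts. Fix this position, and consider the at most $t\ell$ possible marks on the $\ell$ positions that begin there.

If $N\ge\varepsilon\ell/4$, then at least $r:=\max\{\nu,\ceil{\varepsilon\ell/4}\}$ of these marks are present. This has probability at most
\[
2^{t\ell}\delta^r\le2^{t\ell}\delta^\nu\delta_0^{\varepsilon\ell/4-\nu}=O(\delta^\nu2^{-t\ell}).
\]
Otherwise $N+N'<\varepsilon\ell/2$. The lengths of $\bfu$ and $\bfu'$ differ by at most $N+N'$, so $|\bfu|\ge\ell/2$, and $\bfu$ is $\varepsilon$-exceptional. By Lemma~\ref{lem:cut}, an exceptional factor of length at least $\ell/2$ starts at the given position with probability $O(\exp(-\Omega(\ell)))$. This event depends only on $\bfx$. Independently, at least $\nu$ of the marks are present with probability at most $(t\ell\delta)^\nu$. Summing over the positions proves \eqref{eq:segments}.

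\emph{Segments with $\bfu\ne\bfu'$.} Every symbol $a$ lies in at least $\lambda+1$ colorings. Indeed, a coloring through $a$ misses some symbol $b$, and at least $\lambda$ other colorings contain $\{a,b\}$. If some symbol occurs more often in one factor than in the other, then that factor has a deletion in every channel that sees this symbol. The load is then at least $\lambda+1$.

If all symbol counts agree and $\bfu\ne\bfu'$, then $\bfu_e\ne\bfu'_e$ for some pair $e$. In each channel that contains $e$, the two projections are distinct and have equal length, so both suffer a deletion. Thus $N,N'\ge\lambda$.

Consequently, every segment with $\bfu\ne\bfu'$ is of one of two kinds. It is \textit{heavy} if its load is at least $\lambda+1$. Otherwise it is \textit{light}, and then $|\bfu|=|\bfu'|$ and $N=N'=\lambda$.

\emph{Describing $\bfx$ from $(\bfx',D')$.} Let $U_{i,\ell}:=\bfu$ if there is a light segment $(\bfu,\bfu')$ of size $\ell$ in which $\bfu'$ starts at position $i$ of $\bfx'$. Otherwise let $U_{i,\ell}$ be blank. Let $\theta_{i,\ell}$ be the probability that it is not blank. It is blank unless $D'$ has at least $\lambda$ marks on these $\ell$ positions, which happens with probability at most $(t\ell\delta)^\lambda$. Since the binary entropy of $p$ is at most $2\sqrt p$,
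\[
\HH(U_{i,\ell}\mid D')\le2\sqrt{(t\ell\delta)^\lambda\theta_{i,\ell}}+\theta_{i,\ell}\,\ell\log_2q .
\]
By \eqref{eq:segments}, we have $\sum_i\theta_{i,\ell}=O(n\delta^\lambda\exp(-\Omega(\ell)))$. The Cauchy--Schwarz inequality, applied to the sum over $i$, therefore gives
\[
\sum\nolimits_{i,\ell}\HH(U_{i,\ell}\mid D')=O(\delta^\lambda n).
\]

The sequence $\bfx'$ and the variables $U_{i,\ell}$ determine the sequence $\bfx''$ obtained by correcting all light segments. Only heavy segments remain to be corrected, so \eqref{eq:segments} gives $\EE\,d(\bfx,\bfx'')=O(\delta^{\lambda+1}n)$. At most $\binom nr^2q^r$ sequences of length $n$ have distance $2r$ from $\bfx''$, and the function $r\log(2+n/r)$ is concave and increasing. Hence
\[
\HH(\bfx\mid\bfx'')=O\big(\delta^{\lambda+1}\log(1/\delta)\,n+\log n\big).
\]
Adding the last two estimates proves \eqref{eq:equivocation}.
\end{proof}

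\section{Conclusion}\label{sec:concl}
We studied coloring channels whose outputs suffer insertions and deletions. The covering condition of the noiseless model splits into three. Covering all sets of four symbols is necessary and sufficient for stable reconstruction of every input. Covering all pairs suffices for i.i.d.\ inputs with full support. Covering all pairs at least $\lambda$ times is necessary and sufficient for a $2$-covering design to lose only $O(\delta^\lambda)$ in capacity under independent deletions.

We did not determine the exact exponent $\gamma(\bfI)$ of a given profile. For $q=20$ and $c=4$, Corollary~\ref{cor:exponent} places it between $153$ and $193$, which shows how far the worst case is from the typical one. The leading constant of the capacity loss also remains open.

\end{document}
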